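# A Short Proof of $O(1/n)$- and $O(1/n^2)$-type Risk Bounds for ERM with Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang and Jin (2017) proved an $\widetilde O(d/n+\sqrt{F_*/n})$ excess risk bound for empirical risk minimization (ERM), where $d$ is the dimension, $n$ the sample size and $F_*$ the minimal risk. The domain is bounded and convex. The losses are convex, nonnegative and smooth, with bounded gradients at the optimum. We give a short, self-contained proof that uses no covering numbers and no uniform convergence of gradients. Uniformity over the domain comes from one application of Markov's inequality and one of Jensen's, and the factor $\log n$ disappears. When the expected loss is also $\lambda$-strongly convex with condition number $\kappa$, the same argument gives their $O(1/[\lambda n^2]+\kappa F_*/n)$ bound for $n=\Omega(\kappa d)$. Both theorems are recovered with their explicit constants. As in the original proof, the bounds involving $F_*$ use nonnegativity and smoothness on all of $\mathbb R^d$.

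**Keywords:** Empirical Risk Minimization, Stochastic Convex Optimization, Lower-Tail Inequalities

## 1. Introduction

Stochastic convex optimization (SCO) asks for a minimizer of
$$F(w)=\mathrm E_{f\sim\mathbb P}[f(w)]$$
over a convex set $\mathcal W\subset\mathbb R^d$. Throughout this paper the random function $f$ is convex. From independent samples $f_1,\dots,f_n$, ERM returns any
$$\widehat w\in\operatorname*{argmin}_{w\in\mathcal W}\widehat F(w),\qquad \widehat F=\frac1n\sum_{i=1}^nf_i .$$
Its excess risk is $F(\widehat w)-F_*$, where $F_*=F(w_*)$ and $w_*$ minimizes $F$ over $\mathcal W$.

Zhang, Yang and Jin (2017), henceforth ZYJ, showed that smoothness makes this risk decay quickly. Their proof applies a vector Bernstein inequality at every point of an $\varepsilon$-net and bounds the variances by co-coercivity. It then transfers the estimate to $\widehat w$ and solves an inequality with the excess risk on both sides. We replace these steps by one elementary lemma about nonnegative scalar functions.

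Let $\mathcal W$ be bounded, and let $f$ be nonnegative and $L$-smooth on $\mathbb R^d$ with bounded gradient at $w_*$. We obtain the following high-probability results, summarized in Table 1.

- The excess risk is $O(d/n+\sqrt{F_*/n})$ (Theorem 1). This implies the main theorem of ZYJ, their Theorem 1 (Corollary 2).
- If $F$ is also $\lambda$-strongly convex and $\kappa=L/\lambda$, the excess risk is $O(d/n+\kappa F_*/n)$. It is $O(1/[\lambda n^2]+\kappa F_*/n)$ when $n=\Omega(\kappa d)$ (Theorem 3). This implies their Theorem 3 (Corollary 4).

Their Theorems 5 and 7, which allow nonconvex losses, are not treated here.

**Table 1.** Bounds for convex losses on a bounded domain, and the tools that make them uniform over the domain. The radius, confidence level, and smoothness and gradient bounds are treated as constants.

| | Losses | Risk bound | Tools |
|---|---|---|---|
| ZYJ | nonnegative, smooth | $O\big(\frac{d\log n}{n}+\sqrt{F_*/n}\big)$ | net, vector Bernstein, co-coercivity |
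| Carmon et al. (2024) | bounded, Lipschitz | $O\big(\frac{d\log n}{n}+\frac1{\sqrt n}\big)$ | net, scalar Bernstein, variance bound |
| This paper | nonnegative, smooth | $O\big(\frac dn+\sqrt{F_*/n}\big)$ | scaling of volume, Markov, Jensen |

## 2. Related Work

We review the closest risk bounds and then the sources of our techniques.

### 2.1. ERM for Stochastic Optimization

Shalev-Shwartz et al. (2009) showed that ERM can fail on learnable convex problems, and Feldman (2016) showed that it can need a sample size linear in $d$. From ZYJ we keep the use of first-order optimality and the separate treatment of the gradient at $w_*$. Their framework was extended by Liu et al. (2018), and Xu and Zeevi (2020) developed a localized theory of uniform convergence of gradients. Stability gives dimension-free bounds when every loss is strongly convex (Klochkov and Zhivotovskiy, 2021; Zhu et al., 2024), which we do not assume.

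The closest argument, and the simplest earlier one we know, is that of Carmon, Livni and Yehudayoff (2024) for Lipschitz losses. They observe that subtracting the linear part of a convex loss at $w_*$ leaves a nonnegative remainder, whose empirical mean need only be bounded from below, up to a factor of two. We use their observation. Their theorems do not cover the dependence on $F_*$ or the $1/n^2$ rate. Their proof uses a covering lemma, a variance estimate, Bernstein's inequality and a union bound over the net. Lemma 1 below replaces all four and removes their logarithmic factor (Remark 3).

### 2.2. Lower Tails and Volume Arguments

Bounding a nonnegative average from below by counting the samples above a threshold is the basis of Mendelson's (2014) small-ball method. Integrating an exponential moment over the parameter space is the PAC-Bayesian method (Catoni, 2007). Audibert and Catoni (2010) use it to obtain $d/n$ rates in regression, Audibert and Bousquet (2007) combine it with chaining, and Grünwald and Mehta (2016) apply it to a small ball around the empirical minimizer. Restricting an integral to a shrunken copy of a convex domain is a device of Blum and Kalai (1999).

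The step we have not found elsewhere is to make the shrinking factor proportional to the threshold and then average over thresholds. Lemma 2 is known (Pinelis, 1994; Smale and Zhou, 2007). We include its proof, by Pinelis's hyperbolic cosine method, so that no concentration inequality is assumed.

## 3. Fast Rates of ERM

We list the assumptions and then state each bound, followed by the result of ZYJ that it implies.

### 3.1. Assumptions

Norms are Euclidean, and $R,L,M,\lambda$ are positive constants. We take $f(w)$ to be jointly measurable, $F$ to be finite, and the minimizers $w_*$ and $\widehat w$ to exist.

**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is convex, and $\|w\|\le R$ on $\mathcal W$.

**Assumption 2.** Each $f$ is differentiable and convex on $\mathcal W$, and $\|\nabla f(u)-\nabla f(w)\|\le L\|u-w\|$ for $u,w\in\mathcal W$.

**Assumption 3.** Each $f$ satisfies $\|\nabla f(w_*)\|\le M$. We write $\sigma^2=\mathrm E\|\nabla f(w_*)\|^2$.

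**Assumption 4.** Each $f$ is nonnegative and $L$-smooth on all of $\mathbb R^d$.

**Assumption 5.** For $u,w\in\mathcal W$, we have $F(u)\ge F(w)+\langle\nabla F(w),u-w\rangle+\frac\lambda2\|u-w\|^2$. We write $\kappa=L/\lambda$.

Under Assumptions 1–3 the gradients are uniformly bounded on $\mathcal W$, so we may differentiate under the expectation and write $\nabla F=\mathrm E\nabla f$.

**Remark 1.** Assumption 4 serves only to replace $\sigma$ by $F_*$. It gives
$$0\le f\big(w_*-\nabla f(w_*)/L\big)\le f(w_*)-\|\nabla f(w_*)\|^2/(2L),$$
and hence
$$\sigma^2\le 2LF_*.\tag{1}$$
ZYJ state smoothness only over $\mathcal W$. However, their Appendix B invokes this self-bounding property, with constant 4, from Srebro et al. (2010), and it requires smoothness beyond $\mathcal W$. We therefore read their hypothesis as Assumption 4.

Some such reading is necessary. Take $\mathcal W=[-1,1]$ and $f(w)=|2+\xi w|$, where $\xi=\pm1$ has mean $n^{-1/2}$. This loss is nonnegative and convex, and it is affine on $\mathcal W$. By the central limit theorem, ERM has excess risk $2/\sqrt n$ with probability above $0.15$ for large $n$. Yet their bound, (3) below, would be $O(1/n)$ for $L=n^{-2}$, $\varepsilon=1/n$ and $\delta=0.01$.

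### 3.2. Risk Bounds for SCO

Fix $0<\delta<1/2$ and put
$$\ell=\log\frac2\delta,\qquad A=30d+7\log\frac1\delta,\qquad \beta=\frac{2M\ell}{n}+\sigma\sqrt{\frac{2\ell}{n}}.$$
Each bound below holds simultaneously for all empirical minimizers.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-2\delta$,*
$$F(\widehat w)-F_*\le\frac{4LR^2A}{3n}+4R\beta.\tag{2}$$

The bounds of ZYJ contain a net radius $\varepsilon>0$ and a Lipschitz constant $G$ of $F$. To state them, let
$$C=2\Big(\ell+d\log\frac{6R}{\varepsilon}\Big),\qquad T=\frac{16R^2LC}{n}+\Big(8RL+G+\frac{4RLC}{n}\Big)\varepsilon .$$
We allow any $G\ge0$ and any $\varepsilon>0$ with $C\ge0$. The last condition is implicit in ZYJ, whose proof takes the square root of $C$.

**Corollary 2** (Theorem 1 of ZYJ). *Under Assumptions 1–4, with probability at least $1-2\delta$,*
$$F(\widehat w)-F_*\le T+\frac{8RM\ell}{n}+8R\sqrt{\frac{2LF_*\ell}{n}}.\tag{3}$$

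Strong convexity of $F$ improves the rate.

**Theorem 3.** *Under Assumptions 1–3 and 5, with probability at least $1-2\delta$,*
$$F(\widehat w)-F_*\le\frac{4LR^2A}{3n}+\frac{8RM\ell}{n}+\frac{4\sigma^2\ell}{\lambda n}.\tag{4}$$
*If $n>\kappa A$, then on the same event*
$$F(\widehat w)-F_*\le\frac{5\beta^2}{\lambda}.\tag{5}$$

**Corollary 4** (Theorem 3 of ZYJ). *Under Assumptions 1–5, with probability at least $1-2\delta$,*
$$F(\widehat w)-F_*\le T+\frac{8RM\ell}{n}+\frac{8LF_*\ell}{\lambda n}.\tag{6}$$
*If $n\ge4\kappa C$, then on the same event*
$$F(\widehat w)-F_*\le\frac{32M^2\ell^2}{\lambda n^2}+\frac{128LF_*\ell}{\lambda n}+\frac{128L^2\varepsilon^2}{\lambda}+16G\varepsilon+4\lambda\varepsilon^2.\tag{7}$$

**Remark 2.** Substituting (1) into Theorems 1 and 3 gives the rates announced in the introduction. There is no radius $\varepsilon$ to tune, so $\log n$ appears neither in the bounds nor in the condition on $n$. The corollaries are included only for an exact comparison with ZYJ.

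## 4. Analysis

This section proves Theorem 1 from two lemmas, which are proved in Appendices A and B. Appendices C and D treat Theorem 3 and the corollaries.

### 4.1. The Key Idea

Consider the scalar random function
$$h(w)=\langle\nabla f(w)-\nabla f(w_*),\,w-w_*\rangle,$$
and let $\widehat h$ be its average over the sample. Write $v=w-w_*$. Expanding the definitions gives
$$\begin{aligned}\langle\nabla F(w),v\rangle-2\langle\nabla\widehat F(w),v\rangle
={}&\big[\mathrm Eh(w)-2\widehat h(w)\big]\\&+2\langle\nabla F(w_*)-\nabla\widehat F(w_*),v\rangle-\langle\nabla F(w_*),v\rangle .\end{aligned}\tag{8}$$
The last term can be dropped, since optimality of $w_*$ gives $\langle\nabla F(w_*),v\rangle\ge0$. The middle term involves a single random vector. Only the bracket needs a bound that is uniform in $w$.

Convexity gives $h\ge0$, so $h$ is the integral of the indicators $\mathbf 1\{h>s\}$ over $s>0$. At level $s$, moving $w$ by a distance proportional to $s$ changes the threshold only by a constant factor. The points within that distance fill a fraction at least $(cs)^d$ of the domain, for a constant $c$. Uniformity at level $s$ therefore costs $d\log(1/(cs))$, and the integral of this cost over $s\in(0,1)$ is $O(d)$.

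### 4.2. Proof of Theorem 1

The first lemma makes this idea precise.

**Lemma 1.** *Let $K\subset\mathbb R^d$ be a nonempty convex subset of a ball of radius $\rho>0$. Let $h:K\to[0,B]$ be a random $(2B/\rho)$-Lipschitz function, and let $\widehat h$ be the average of $n$ independent copies of $h$. With probability at least $1-\delta$,*
$$\mathrm Eh(w)\le2\widehat h(w)+\frac{BA}{3n}\qquad\text{for all }w\in K.$$

The second controls the gradient at $w_*$.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector $\xi$ with $\|\xi\|\le M$ and $\mathrm E\|\xi\|^2\le\sigma^2$. With probability at least $1-\delta$, we have $\|\frac1n\sum_i\xi_i-\mathrm E\xi\|\le\beta$.*

Fix $\rho>0$ and let $K=\{w\in\mathcal W:\|w-w_*\|\le\rho\}$. By Assumption 2, the function $h$ of Section 4.1 satisfies $0\le h\le L\rho^2$ on $K$. It is $2L\rho$-Lipschitz there, because
$$h(u)-h(w)=\langle\nabla f(u)-\nabla f(w),u-w_*\rangle+\langle\nabla f(w)-\nabla f(w_*),u-w\rangle .$$
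Apply Lemma 1 with $B=L\rho^2$ and Lemma 2 with $\xi=\nabla f(w_*)$. By (8), with probability at least $1-2\delta$, every $w\in K$ satisfies
$$\langle\nabla F(w),w-w_*\rangle\le2\langle\nabla\widehat F(w),w-w_*\rangle+2\beta\|w-w_*\|+\frac{L\rho^2A}{3n}.\tag{9}$$

Take $\rho=2R$, so that $K=\mathcal W$, and put $w=\widehat w$. The left side is at least $F(\widehat w)-F_*$ by convexity. The first term on the right is nonpositive by optimality of $\widehat w$, and the second is at most $4R\beta$. This proves (2). ∎

**Remark 3.** The lemmas also apply in the Euclidean setting of Carmon et al. (2024). Keep Assumption 1, and let each $f$ be convex and $G_0$-Lipschitz on $\mathbb R^d$. As in their paper, suppose subgradients $g_f\in\partial f(w_*)$ are chosen with $\langle\mathrm Eg_f,w-w_*\rangle\ge0$ on $\mathcal W$. For differentiable losses these are the gradients.

Their remainder $h(w)=f(w)-f(w_*)-\langle g_f,w-w_*\rangle$ is $2G_0$-Lipschitz and takes values in $[0,4G_0R]$ on $\mathcal W$. Since $\widehat F(\widehat w)\le\widehat F(w_*)$, Lemma 1 with $\rho=R$ and Lemma 2 with $M=\sigma=G_0$ give, with probability at least $1-2\delta$,
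$$F(\widehat w)-F_*\le(\mathrm Eh-2\widehat h)(\widehat w)+4R\Big\|\mathrm Eg_f-\frac1n\sum_ig_{f_i}\Big\|\le\frac{4G_0RA}{3n}+4R\beta .$$
For fixed $G_0,R,\delta$, accuracy $\alpha\in(0,1)$ is therefore reached with $O(d/\alpha+1/\alpha^2)$ samples, compared with their $O(d\log(1/\alpha)/\alpha+1/\alpha^2)$.

## 5. Conclusions and Future Work

The risk bounds of ZYJ for smooth convex losses follow from the identity (8), a lower-tail bound for a nonnegative Lipschitz function, and concentration of one vector. The proof needs no discretization, and so it loses no factor $\log n$.

Two questions remain outside this argument. It uses $h\ge0$, and we do not know an equally short proof for nonconvex losses. It also uses volume in $\mathbb R^d$, so the dimension-free bounds of ZYJ for generalized linear models would need a substitute for the uniform measure.

## Appendix A. Proof of Lemma 1

Rescale so that $B=1$, and call the copies $h_1,\dots,h_n$. Let $\mu$ be the uniform probability measure on $K$, taken within its affine hull. Define
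$$p(s,u)=\Pr[h(u)>s],\qquad N(s,u)=\#\{i:h_i(u)>s\}.$$
For fixed $(s,u)$, independence gives $\mathrm E\,2^{-N}=(1-p/2)^n\le e^{-np/2}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
$$\int_0^1\!\!\int_K e^{np(s,u)/2}\,2^{-N(s,u)}\,d\mu(u)\,ds\le\frac1\delta.\tag{10}$$
The rest of the proof is deterministic.

Take any $w\in K$. For $0<s\le1$, the set $K_s=w+\frac{s}{24}(K-w)$ lies in $K$ by convexity, and $\mu(K_s)\ge(s/24)^d$. Each $u\in K_s$ has $\|u-w\|\le s\rho/12$, so $|h(u)-h(w)|\le s/6$. Hence
$$p(s,u)\ge p(7s/6,w),\qquad N(s,u)\le N(5s/6,w).$$
Restrict the inner integral in (10) to $K_s$ and insert these bounds. Jensen's inequality $\log\int_0^1\ge\int_0^1\log$ then gives
$$\begin{aligned}
\log\frac1\delta&\ge\int_0^1\Big(d\log\frac{s}{24}+\frac n2\,p(7s/6,w)-N(5s/6,w)\log2\Big)ds\\
&\ge-d\log(24e)+\frac{3n}{7}\,\mathrm Eh(w)-\frac{6n\log2}{5}\,\widehat h(w).
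\end{aligned}$$
The second line uses $\int_0^1\mathbf 1\{x>cs\}\,ds=\min(1,x/c)$ for $x\ge0$, together with $h\le1$. Multiply by $7/(3n)$. Since $\frac{14}{5}\log2<2$ and $7\log(24e)<30$, the lemma follows. ∎

## Appendix B. Proof of Lemma 2

We may assume $\sigma>0$. The function $\varphi(x)=\cosh\|x\|$ is smooth. Its Hessian has radial eigenvalue $\cosh\|x\|$ and tangential eigenvalue $\sinh\|x\|/\|x\|$, both at most $\varphi(x)$. Also $\varphi(x+ty)\le e^{\|y\|}\varphi(x)$ for $t\in[0,1]$. Taylor's theorem therefore gives
$$\varphi(x+y)\le\varphi(x)+\langle\nabla\varphi(x),y\rangle+\tfrac12\|y\|^2e^{\|y\|}\varphi(x).$$

Put $q=\sigma\sqrt{n/(2\ell)}$, $\tau=2M+q$ and $y_i=(\xi_i-\mathrm E\xi)/\tau$. Then
$$\mathrm Ey_i=0,\qquad \mathrm E\|y_i\|^2\le\frac{\sigma^2}{\tau^2},\qquad e^{\|y_i\|}\le\frac{1}{1-2M/\tau}=\frac\tau q .$$
Adding the independent $y_i$ one at a time, we obtain
$$\mathrm E\,\varphi\Big(\sum_iy_i\Big)\le\Big(1+\frac{\sigma^2}{2\tau q}\Big)^n\le\exp\frac{n\sigma^2}{2\tau q}.$$
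Since $\varphi(x)\ge e^{\|x\|}/2$, Markov's inequality gives $\|\sum_iy_i\|\le\ell+n\sigma^2/(2\tau q)$ with probability at least $1-\delta$. Multiplying by $\tau/n$ turns the right side into $(2M+q)\ell/n+\sigma^2/(2q)=\beta$. ∎

## Appendix C. Proof of Theorem 3

Choose $\rho=\min(2R,3\beta/\lambda)$ if $n>\kappa A$, and $\rho=2R$ otherwise. This radius is deterministic, so (9) holds with probability at least $1-2\delta$. Work on that event and write $r=\|\widehat w-w_*\|$.

We first show that $r\le\rho$, by the usual localization argument for convex objectives. If $r>\rho$, then $n>\kappa A$ and $\rho=3\beta/\lambda$. Let $w$ be the point of the segment $[w_*,\widehat w]$ at distance $\rho$ from $w_*$. Along this segment $\widehat F$ is convex and is smallest at $\widehat w$, so $\langle\nabla\widehat F(w),w-w_*\rangle\le0$. Strong convexity, optimality of $w_*$ and (9) give the contradiction
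$$\lambda\rho^2\le\langle\nabla F(w),w-w_*\rangle\le2\beta\rho+\frac{L\rho^2A}{3n}<\frac23\lambda\rho^2+\frac13\lambda\rho^2 .$$

Thus (9) applies at $\widehat w$, and Assumption 5 yields
$$F(\widehat w)-F_*\le2\beta r-\frac\lambda2r^2+\frac{L\rho^2A}{3n}.\tag{11}$$
Using $r\le2R$ and the inequality $xr-\lambda r^2/2\le x^2/(2\lambda)$, we have
$$2\beta r-\frac\lambda2r^2\le\frac{8RM\ell}{n}+\frac{4\sigma^2\ell}{\lambda n}.\tag{12}$$
Since $\rho\le2R$, this proves (4). If $n>\kappa A$, the right side of (11) is also at most $2\beta^2/\lambda+\lambda\rho^2/3\le5\beta^2/\lambda$, which proves (5). ∎

## Appendix D. Proofs of Corollaries 2 and 4

Only constants remain to be compared. Work on the event of the corresponding theorem, which includes the event of Lemma 2, and write $r=\|\widehat w-w_*\|$. For large $\varepsilon$ we will use the crude estimate
$$\langle\nabla F(\widehat w),\widehat w-w_*\rangle\le(\mathrm Eh-\widehat h)(\widehat w)+\beta r\le Lr^2+\beta r.\tag{13}$$
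It follows from optimality of $\widehat w$ and from $0\le h(\widehat w)\le Lr^2$.

*Bounds (3) and (6).* If $\varepsilon\le R$, then $A\le12C$ because $24\log6>30$. Hence $4LR^2A/(3n)\le T$, and the two bounds follow from (1), (2) and (4).

If $\varepsilon>R$, then $Lr^2\le8RL\varepsilon\le T$, so the right side of (13) is at most $T+2\beta r$. Convexity and (1) give (3). Strong convexity, (12) and (1) give (6).

*Bound (7).* The inequality $5(a+b)^2\le8a^2+16b^2$ and (1) give
$$5\beta^2\le\frac{32M^2\ell^2}{n^2}+\frac{64LF_*\ell}{n}.$$
It therefore suffices to show that $F(\widehat w)-F_*\le(5\beta^2+128L^2\varepsilon^2)/\lambda$.

If $\varepsilon\le2R/15$, then $4C>A$ because $8\log45>30$. So $n\ge4\kappa C$ implies $n>\kappa A$, and (5) applies.

If $\varepsilon>2R/15$, then $Lr\le15L\varepsilon$. By (13) and strong convexity,
$$F(\widehat w)-F_*\le(15L\varepsilon+\beta)r-\frac\lambda2r^2\le\frac{(15L\varepsilon+\beta)^2}{2\lambda}\le\frac{128L^2\varepsilon^2+5\beta^2}{\lambda},$$
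where the last step uses $(15x+y)^2\le256x^2+10y^2$. ∎
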